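# A Short Proof for Maximum Graph Coverage on Trees with Bounded Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a node weighted tree, a family of subtrees and a number $B$, the unit cost *maximum graph coverage* problem asks for at most $B$ of the subtrees whose union has maximum weight. Krumke, Marathe, Poensgen, Ravi and Wirth showed that the problem is solvable in polynomial time if every node lies in a bounded number of subtrees and the weights are polynomially bounded. We give a short, self-contained proof which needs no condition on the weights. The algorithm is exhaustive search with stored intermediate results. It is correct on every set system, and on trees with bounded frequency a suitable order of the sets leaves it only polynomially many subproblems. The same search solves the unit cost problem on paths and cycles with no frequency bound.

**Keywords:** budgeted maximum coverage, bounded frequency, trees, dynamic programming

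## 1 Introduction, Preliminaries, and Related Work

In the *budgeted maximum coverage* problem one buys sets from a given family, subject to a budget, so that their union is as heavy as possible. For nonnegative weights, Khuller et al. [KMN99] approximate the optimum within a factor of $1-1/e$. Krumke et al. [KM⁺02] introduced the following version on graphs.

**Definition 1 (Budgeted Maximum Graph Cover problem)**
*The input of problem* GC *consists of a graph $G=(V,E)$ with weights $w\colon V\to\mathbb R$, a family $F$ of nonempty node sets, each inducing a connected subgraph, costs $c\colon F\to\mathbb R_0^+$, and a budget $B\in\mathbb N$. Among the subfamilies of total cost at most $B$, we seek one whose union has maximum weight. The case $c\equiv1$ is called* $\mathrm{GC}^{\mathrm{unit}}$.

We write $n:=|V|$, $m:=|F|$ and $w(A):=\sum_{v\in A}w(v)$. For unit costs we may assume $B\le m$. The *frequency* of a node is the number of sets containing it, and $\phi(F)$ is the largest frequency. Logarithms are binary. Time bounds count an arithmetic operation as one step. For rational input, all numbers that occur have polynomial length.

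The main theorem of Krumke et al. [KM⁺02, Theorem 18] states that $\mathrm{GC}^{\mathrm{unit}}$ on trees is polynomially solvable when $\phi(F)$ is bounded by a constant $b$ and the weights are polynomially bounded. Their proof sets up an integer program, constructs a tree-decomposition for it, splits the budget constraint into partial sums, and applies two external theorems on constraint systems of bounded treewidth.

A more direct route is the standard bottom-up dynamic program. Yang and Wang [YW21, Theorem 11] carry it out, in the language of committee elections, for unweighted maximum coverage with an incidence graph of bounded treewidth. Running such a program on the host tree itself gives the simplest earlier argument we know. It keeps a table entry for each node, initial segment of its children, selection of sets through the node, and budget. Tables are merged over all divisions of the budget. One has to verify that partial solutions agreeing on their shared sets can be glued together, and that each shared set is paid for once.

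Our proof has no tree-indexed tables and no merging step. It uses one recurrence, which says that the first set is either selected or not. The tree plays no part in the correctness argument and serves only to count the subproblems.

The general ideas behind this count are known. Prasad et al. [PCK99] bound backtracking with caching by the width of the cuts in a variable order, and Bova and Slivovsky [BS14] bound decision diagrams by counting residual subformulas. Lemma 3 adapts the usual argument that trees have logarithmic pathwidth (see e.g. [KS93]), based on Jordan's centroid [Jor69]. Kumabe et al. [KMS18] avoid the merging of tables in tree knapsack problems by a different, heavy-light recursion. Our contribution is the resulting short proof for graph coverage, which relies on none of the cited results.

## 2 Maximum Graph Coverage on Trees

This section contains the entire proof of the main theorem.

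**Theorem 2 (Solving $\mathrm{GC}^{\mathrm{unit}}$ on trees with bounded frequency)**
*Let $b\in\mathbb N$ be fixed. On trees, every instance of $\mathrm{GC}^{\mathrm{unit}}$ with $\phi(F)\le b$ can be solved in time $O(n^{b+4})$, whatever the size and sign of the weights.*

Given an order $S_1,\dots,S_m$ of $F$, we say that $S_i$ *crosses cut $j$* if $i\le j$ and $S_i$ intersects one of $S_{j+1},\dots,S_m$.

**Lemma 3 (Ordering the sets)**
*If $G$ is a tree and $\phi(F)\le b$, then $F$ can be ordered so that each cut is crossed by at most $b\log(2n)$ sets.*

*Proof.* We use induction on $n$. Root $G$ and let $v$ be a deepest node whose subtree has more than $n/2$ nodes. Then each component of $G-v$ has at most $n/2$ nodes.

List the sets containing $v$ first. Every other set is connected and so lies in one component of $G-v$. For each component in turn, append its sets as one block, ordered recursively. (For $n=1$ there are no blocks.)

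Sets from different blocks are disjoint. Hence a set crossing a cut either contains $v$ or crosses the cut within its own block. Since a cut splits at most one block, it is crossed by at most $b+b\log n=b\log(2n)$ sets. □

*Proof (of Theorem 2).* For any list $A_1,\dots,A_r$ of node sets, connected or not, let $f(A_1,\dots,A_r;\,k)$ be the maximum weight of a union of at most $k$ of them. This is $0$ if $r=0$ or $k=0$. Otherwise $A_1$ is either skipped or selected, so

$$
f(A_1,\dots,A_r;\,k)=\max\bigl\{\,f(A_2,\dots,A_r;\,k),\;\; w(A_1)+f(A_2\setminus A_1,\dots,A_r\setminus A_1;\,k-1)\,\bigr\}. \tag{1}
$$

Order $F$ as in Lemma 3. Compute the optimal value $f(S_1,\dots,S_m;\,B)$ by (1), storing all results so that no argument is evaluated twice. An optimal selection is found by following the maximizing choices.

After $j$ steps of the recursion, the list has the form

$$
(S_{j+1}\setminus C,\ \dots,\ S_m\setminus C), \tag{2}
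$$

where $C$ is the union of the sets selected among $S_1,\dots,S_j$. A selected set which does not cross cut $j$ has no effect on (2). Thus the list is determined by which of the crossing sets were selected, and for each $j$ at most

$$
2^{\,b\log(2n)}=(2n)^b
$$

lists occur. Consequently (1) is applied at most $mB(2n)^b$ times.

Each application takes time $O(mn)$ if arguments are written as bit strings and stored in a trie. Finding the order takes one recursive call per node, each of time $O(n+mn)$. Since $B\le m\le bn$, the total time is $O(n^{b+4})$. □

## 3 Maximum Graph Coverage on Paths and Cycles

Recurrence (1) gives a polynomial time algorithm whenever we can efficiently find an order with polynomially many lists (2). This also proves Theorem 8 and Corollary 9 of [KM⁺02], which were obtained there by a separate dynamic program.

**Theorem 4 (Solving $\mathrm{GC}^{\mathrm{unit}}$ on paths and cycles)**
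*If $G$ is a path or a cycle, then $\mathrm{GC}^{\mathrm{unit}}$ is solvable in polynomial time, for arbitrary weights and frequencies.*

*Proof.* On the path $1,\dots,n$, sort the sets by their smallest node. Consider a list (2) and put $p:=\max C$, with $p:=0$ if $C=\emptyset$. For $t>j$, a selected set containing $p$ starts no later than $S_t$, so it contains every node $x\le p$ of $S_t$. Hence $S_t\setminus C=S_t\setminus\{1,\dots,p\}$, and at most $n+1$ lists occur for each $j$.

On a cycle, fix a node $v$ and list the sets containing $v$ first. Order the others as above on the path $G-v$. Write $C=C_0\cup C_1$ for the contributions of the two groups. The set $C_0$ is empty or connected, which leaves $O(n^2)$ possibilities. The set $C_1$ is empty until the first group is exhausted, and afterwards only its largest node matters. Thus $O(n^3)$ lists occur for each $j$. □

## 4 Maximum Graph Coverage with General Cost Functions

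Krumke et al. [KM⁺02, Theorem 13] give a fully polynomial time approximation scheme (FPAS) on paths. They minimize the cost of reaching a prescribed weight and apply knapsack scaling [IK75]. The same two steps work with our lists.

**Corollary 5 (Approximating general cost GC)**
*For nonnegative weights,* GC *has an FPAS on paths, on cycles, and on trees with $\phi(F)\le b$ for any fixed $b$.*

*Proof.* Discard all sets of cost greater than $B$, and give weight zero to nodes lying in no remaining set. The largest node weight $W_{\max}$ is then at most the optimal value $\mathrm{OPT}$, and we may assume $W_{\max}>0$. Given $\varepsilon>0$, put $M:=\varepsilon W_{\max}/n$ and $w'(v):=\lfloor w(v)/M\rfloor$. Then $w'(V)\le n^2/\varepsilon$.

Let $g(A_1,\dots,A_r;\,W)$ be the least cost of covering $w'$-weight at least $W$, where each $A_i$ keeps the cost of the set it came from. This is $0$ if $W\le0$, and $\infty$ if $r=0<W$. Otherwise it equals

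$$
\min\bigl\{\,g(A_2,\dots,A_r;\,W),\;\; c(A_1)+g(A_2\setminus A_1,\dots,A_r\setminus A_1;\,W-w'(A_1))\,\bigr\}.
$$

The lists that occur are those counted in Sections 2 and 3. We can therefore compute $g(S_1,\dots,S_m;\,W)$ for all integers $0\le W\le n^2/\varepsilon$ in time polynomial in $n$, $m$ and $1/\varepsilon$.

The largest $W$ whose value is at most $B$ yields a feasible selection which is optimal for $w'$. Let $U$ be its union, and let $U^*$ be the union of a selection which is optimal for $w$. Then

$$
w(U)\ \ge\ M\,w'(U)\ \ge\ M\,w'(U^*)\ \ge\ \mathrm{OPT}-nM\ \ge\ (1-\varepsilon)\,\mathrm{OPT}. \qquad\square
$$

## 5 Conclusion and Open Problems

Table 1 summarizes the results. The algorithm is the same in each row, and only the order of the sets changes.

| host graph | order of the sets | lists per cut | unit cost | general cost, $w\ge0$ |
|---|---|---|---|---|
| tree, $\phi(F)\le b$, $b$ fixed | centroid first, then recursively | $\le(2n)^b$ | P [*Theorem 2*] | FPAS [*Corollary 5*] |
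| path | by smallest node | $\le n+1$ | P [*Theorem 4*] | FPAS [*Corollary 5*] |
| cycle | one node first, then as on a path | $O(n^3)$ | P [*Theorem 4*] | FPAS [*Corollary 5*] |

**Table 1:** Orders of the covering sets and the resulting bounds.

The gain lies in the simplicity of the proof rather than in speed. Our exponent grows with $b$, as does the one in [KM⁺02]. The bottom-up dynamic program of Section 1 also allows arbitrary weights and runs in time $2^{O(b)}n^{O(1)}$. We leave open whether that running time can be reached by an argument as short as the one in Section 2, without merging tables.
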